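\documentclass[envcountsect,envcountsame]{llncs}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\title{One Third Is the Threshold: Universal Trees for Parity Games with Priorities in Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\tree}[1]{\langle#1\rangle}
\newcommand{\wt}[1]{\|#1\|}
\newcommand{\en}{\mathrm{end}}

\begin{document}

\maketitle

\begin{abstract}
Parys and Wiącek gained a factor of about $d$ in solving parity games with $n$ vertices and $d$ priorities by exploiting that, with priorities in vertices, $n/2$-universal trees can replace $n$-universal ones. We determine how far this idea goes for strongly separating safety automata that read priorities.

For the total number of states, the constant $1/2$ is optimal. The size of the resulting safety game, however, is governed by the number of states available per priority, and there the right constant is $1/3$. This number is at least the width of a smallest $n/3$-universal tree and, for every fixed $\varepsilon>0$, at most the width of a smallest $(1/3+\varepsilon)n$-universal tree, both up to polylogarithmic factors. For $d=\omega(\log n)$ and $d=\Oo(n)$ we bound it by $\Oo(n^{1.45+\log_2(d/\log_2 n)}/d^{\log_2 3})$, where the previous denominator was $d$. On average over $n$, the exponent $\log_2 3$ is exactly what can be saved over smallest $n$-universal trees. The proof uses a new estimate of the growth of smallest universal trees.
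\end{abstract}

\section{Introduction}

The quasi-polynomial algorithm for parity games of Calude, Jain, Khoussainov, Li, and Stephan~\cite{calude} can be viewed as a reduction to safety games, in which the game is multiplied by a \emph{separating automaton}~\cite{toolbox}. The same holds for the succinct progress measures of Jurdziński and Lazić~\cite{JL}, whose combinatorial core is a \emph{universal tree}~\cite{fijalkow}. Czerwiński et al.~\cite{grow} proved that the two notions are equivalent (see also~\cite{theory}): for games with $n$ vertices and $d$ priorities placed on edges, a smallest strongly separating automaton has as many states as a smallest $n$-universal tree of height $d/2$ has leaves. Polynomial-time algorithms for parity games, based on different ideas, have recently been announced (see Comin~\cite{comin} and the references there). Our subject is the power of separating automata and universal trees, and we claim no record for solving games.

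Parys and Wiącek~\cite{PW} drew attention to a loophole in this equivalence: it does not cover priorities placed in vertices, which is the more common convention. In that case one can exchange the players so that at most half of the vertices have an odd priority, and then use $n/2$-universal trees~\cite{JL}. They showed that this saves a factor of about $d$, and obtained trees of width $\Oo(n^{1.45+\log_2(d/\log_2 n)}/d)$ for $d=\omega(\log n)$. Independently, Dell'Erba and Schewe~\cite{DS} reduced the state space of~\cite{JL} by a factor that they put between two and four. The generic translation from edges to vertices recalled in~\cite{PW} shows only that $n/d$-universal trees are needed. So how large is the loophole?

We answer this for two measures of an automaton. If all states are counted, then $n/2$ cannot be improved. For $\eta$ vertices of odd priority, the optimal number of states is exactly the width of a smallest $(\eta+1)$-universal tree, even if there are only $\eta$ other vertices (Theorem~\ref{thm:states}).

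With priorities in vertices, however, the number of states overestimates the cost of the reduction, because a vertex of priority $p$ is paired only with states that can be entered by reading $p$. We call the largest number of such states the \emph{width} of the automaton. For priorities on edges this distinction makes almost no difference. For priorities in vertices we show that it moves the threshold from $n/2$ to $n/3$. For $d=\omega(\log n)$ and $d=\Oo(n)$ we construct deterministic automata of width
\[
  \Oo\big(n^{1.45+\log_2(d/\log_2 n)}/d^{\log_2 3}\big),
\]
which improves the bound of~\cite{PW} by a factor of $d^{\log_2 3-1}>d^{0.58}$ (Theorem~\ref{thm:explicit}). Conversely, an $n/3$-universal tree, with one level fewer, can be found among the states entered by a single priority (Theorem~\ref{thm:lower}). This lower bound allows nondeterminism, and holds for graphs of out-degree two without cycles shorter than four. Up to a factor of two, it also survives exchanging the players.

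These two results do not yet show that the saving is optimal. The bounds on the width of universal trees in~\cite{grow,PW} are a factor of $n$ apart, which is more than the saving itself. We therefore compare automata directly with \emph{smallest} universal trees, whatever their width is. The main tool is that doubling $n$ multiplies this width by $d$, up to polylogarithmic factors (Theorem~\ref{thm:doubling}). It yields an upper bound that matches the lower bound up to polylogarithmic factors and an arbitrarily small change of the constant $1/3$ (Theorem~\ref{thm:main}). In consequence, for $d\leq n$, moving priorities from edges to vertices divides the optimal width by $d^{\log_2 3}\cdot2^{\pm\Oo((\log\log n)^2)}$, in geometric mean over $n$ (Corollary~\ref{cor:mean}).

\section{Preliminaries}

\paragraph{Even graphs and separating automata.}

Throughout, $d=2h$ is even. A \emph{graph} is a finite directed graph $G$ whose vertices $v$ have priorities $\pi(v)\in\{1,\dots,d\}$; it has $|G|$ vertices, and sinks are allowed. It is \emph{even} if the greatest priority on each of its cycles is even. Such graphs arise by fixing a positional winning strategy of Even in a parity game.

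An \emph{automaton} has finitely many states, an initial state, and a set of transitions labelled by priorities. It accepts an infinite word if it has an infinite run on it, so no rejecting state is counted. It is \emph{sound} if, in every accepted word, the greatest priority occurring infinitely often is even. It is \emph{separating} for a class of even graphs if it is sound and accepts the sequence of priorities of every infinite path in every graph of the class. These are the \emph{strong} separators of~\cite{grow}.

A state is \emph{entered by} $p$ if it is the target of a transition labelled $p$. The \emph{width} of an automaton is the maximum, over all $p$, of the number of states entered by $p$. A deterministic separating automaton of width $w$ turns a parity game with $n$ vertices and $m$ edges into a safety game with $\Oo(nw)$ vertices and $\Oo(mw)$ edges, played on pairs of a vertex $v$ and the state reached after reading $\pi(v)$. We write $W(n,h)$ for the least width of a (possibly nondeterministic) automaton that is separating for all even graphs with at most $n$ vertices.

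\paragraph{Trees and forests.}

Trees are finite, rooted and ordered, and have all leaves at the same depth. Leaves have \emph{height} $0$, their parents have height $1$, and so on. A \emph{path} is a tree with one leaf. A \emph{forest} of height $i$ is a possibly empty sequence of trees of height $i$. For a nonempty forest $F$, the tree $\tree F$ is obtained by adding a common root. The \emph{width} $|F|$ is the number of leaves. A node is \emph{branching} if it has at least two children, and the \emph{weight} of $F$ is
\[
  \wt F=2|F|+(\text{number of branching nodes of }F).
\]
Thus a tree with $L$ leaves has weight at most $3L-1$. We shall use \emph{medians}: in a nonempty forest of weight at most $a+b+1$, where $a,b\in\mathbb N$, some tree has weight at most $a$ to its left and at most $b$ to its right. Indeed, take the first tree at which the accumulated weight exceeds $a$, or the last tree if there is none. The same holds for width.

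An \emph{embedding} between forests of equal height is an injective map that preserves heights, the child relation, and the left-to-right order. A tree is \emph{$n$-universal} if all trees of its height with at most $n$ leaves embed into it. Let $u(n,h)$ be the least width of an $n$-universal tree of height $h$. For $n,h\geq1$ we have
\begin{equation}\label{eq:known}
  \binom{h-1+\floor{\log_2 n}}{\floor{\log_2 n}}\leq u(n,h)\leq n\cdot\binom{h-1+\floor{\log_2 n}}{\floor{\log_2 n}},
\end{equation}
by~\cite[Theorem 2.3]{grow} and~\cite[Theorem 3.1]{PW}, respectively. Since $\binom{h-1+k}{k}\leq h^k$, this gives
\begin{equation}\label{eq:log}
  \log_2u(n,h)\leq\log_2n\cdot\log_2d.
\end{equation}

\section{On the growth of smallest universal trees}

This section is devoted to the following theorem.

\begin{theorem}\label{thm:doubling}
For all $n,h\geq1$,
\[
  \frac{h}{\log_2u(2n,h)}\cdot u(n,h)\leq u(2n,h)\leq u(2n+1,h)\leq(4h+1)\cdot u(n,h).
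\]
\end{theorem}

In~\cite{PW}, the effect of halving $n$ is computed for the upper bound in~\eqref{eq:known}. For smallest trees and $h\leq n$, the two bounds in~\eqref{eq:known} are too far apart to show any gain. We obtain the gain by estimating the cost of one additional level from above and from below. The upper estimate uses weighted bisection, as in nearly optimal search trees~\cite{mehlhorn} and in the succinct coding of~\cite{JL}.

\begin{lemma}\label{lem:level}
For all $n,h\geq1$ we have $u(n,h+1)\leq\big(1+\frac1h\log_2u(n,h)\big)\cdot u(n,h)$.
\end{lemma}

\begin{proof}
For a forest $S$ we define a forest $B(S)$, one level higher. If $S$ is empty, then so is $B(S)$. Otherwise write $S=S'\,T\,S''$, where $T$ is a tree and $|S'|,|S''|\leq|S|/2$, and put
\[
  B(S)=B(S')\,\tree S\,B(S'').
\]
If $I_1,\dots,I_r$ are disjoint nonempty intervals of $S$, listed from left to right, then $\tree{I_1}\dots\tree{I_r}$ embeds into $B(S)$. Indeed, the interval containing $T$, if there is one, goes to $\tree S$, and the others lie in $S'$ or $S''$, where induction applies. Moreover, the width of the argument at least halves with each recursive call, so a tree $T'$ of $S$ is copied at most $1+\log_2(|S|/|T'|)$ times in $B(S)$.

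Let $U$ be a smallest $n$-universal tree of height $h$. For $1\leq i\leq h$, let $U_i$ be obtained by replacing the subtree $\tree S$ at every node of height $i$ with $\tree{B(S)}$. This tree has height $h+1$, and we claim that it is $n$-universal. Take a tree $t$ of height $h+1$ with at most $n$ leaves. Delete its nodes of height $i$, attaching their children to their parents, and embed the result into $U$. For a node of $t$ of height $i+1$, its grandchildren are mapped to roots of one forest $S$, and the groups belonging to its different children span disjoint intervals of $S$. The property of $B(S)$ lets us put the deleted nodes back, so $t$ embeds into $U_i$.

For a leaf $x$ of $U$, let $w_i(x)$ be the number of leaves below its ancestor of height $i$. As $w_0(x)=1$ and $w_h(x)=|U|$, we get
\[
  \sum_{i=1}^h|U_i|\leq\sum_x\sum_{i=1}^h\Big(1+\log_2\frac{w_i(x)}{w_{i-1}(x)}\Big)=|U|\cdot(h+\log_2|U|).
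\]
The smallest of the trees $U_i$ is as required.\qed
\end{proof}

The next lemma is a variant of the familiar decomposition of a tree into a skeleton and small pieces. We need it both for width and for weight.

\begin{lemma}\label{lem:gaps}
Let $\nu$ denote either width or weight. Let $M,h\geq1$, and let $s$ be an integer greater than the value of $\nu$ on a path. Suppose that for each $i<h$ there is a forest $\Psi_i$ of width at most $D$ into which all forests $F$ of height $i$ with $\nu(F)<s$ embed. Then there is a tree of width at most $(4hD+1)\cdot u(M,h)$ into which all trees $\tree F$ of height $h$ with $\nu(F)<s(M+1)$ embed.
\end{lemma}

\begin{proof}
Let $U$ be a smallest $M$-universal tree of height $h$. A node with $r\geq1$ children has $r+1$ \emph{gaps}: before, between, and after them. There are at most $2h|U|$ gaps in $U$. Insert two copies of $\Psi_i$ into every gap of every node of height $i+1$. The resulting tree $U^+$ satisfies the bound on width.

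Consider $t=\tree F$ with $\nu(F)<s(M+1)$. Call a node \emph{heavy} if it is the root or its subtree has $\nu\geq s$, and \emph{light} otherwise. Ancestors of heavy nodes are heavy, and leaves are light. Below a heavy node, the subtrees of light children form maximal runs. Cut each run from left to right, closing a \emph{block} as soon as its total $\nu$ reaches $s$; this leaves a possibly empty \emph{remainder} with $\nu<s$. A block consists of a forest with $\nu<s$ followed by a tree with $\nu<s$. Hence each block, and each remainder, fits into two copies of the appropriate $\Psi_i$.

Form a tree $t'$ by replacing each block with a path, deleting the remainders, and attaching a path to every heavy node that has lost all its children. If the root has lost all its children, then $|t'|=1$. Otherwise the leaves of $t'$ correspond to disjoint parts of $F$, namely blocks and subtrees of heavy nodes, each with $\nu\geq s$. In both cases $|t'|\leq M$, so $t'$ embeds into $U$.

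Keep this embedding on heavy nodes. Send each block to the gap just before the image of its path. Send each remainder to the gap just before the image of the heavy sibling that follows it, or to the last gap if there is no such sibling. These gaps are distinct and come in the correct order, so $t$ embeds into $U^+$.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:doubling}]
The last inequality is Lemma~\ref{lem:gaps} for width, with $s=2$, $M=n$, and paths as $\Psi_i$. The middle one is trivial.

For the first one we start with the counting argument of~\cite{fijalkow,grow}. In a $2n$-universal tree of height $h+1$, the nodes of height $1$, with their ancestors, form a $2n$-universal tree of height $h$. The branching nodes of height $1$, with their ancestors, form an $n$-universal tree of height $h$, as one sees by giving two children to every leaf of the tree to be embedded. Therefore $u(2n,h+1)\geq u(2n,h)+u(n,h)$. By Lemma~\ref{lem:level},
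\[
  u(n,h)\leq u(2n,h+1)-u(2n,h)\leq\frac{\log_2u(2n,h)}{h}\cdot u(2n,h),
\]
which is the required inequality.\qed
\end{proof}

\section{Using trees of small weight}

We now construct automata of small width.

\begin{theorem}\label{thm:explicit}
Let $n\geq4$, $h\geq2$, and $k=\floor{\log_2\frac{n+2}3}$. Even graphs with at most $n$ vertices have a deterministic separating automaton of width at most
\[
  (k+2)\cdot2^{k+2}\cdot\binom{h-1+k}{k}.
\]
If $d=\omega(\log n)$ and $d=\Oo(n)$, this is $\Oo(n^{1.45+\log_2(d/\log_2 n)}/d^{\log_2 3})$.
\end{theorem}

The bound of~\cite{PW} has the same binomial coefficient with $\floor{\log_2\frac n2}$ in place of $k$, multiplied by $\floor{n/2}$. For $d=\omega(\log n)$ ours is smaller by a factor of $\Theta(d/\log^2n)$ whenever these two integers differ, that is, for $n\geq2^{k+2}$.

Our labels are placed at nodes of all heights, as in~\cite{JL}, and also between nodes, like the lazy positions of~\cite{weak,symmetric}. The new point is the count in Lemma~\ref{lem:place}: a leaf costs two vertices of the graph, and a branching node costs one more.

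With a node $x$ of height $i$ in a forest we associate three \emph{positions}: $x^0$ of priority $2i$, and $x^-,x^+$ of priority $2i+1$. Positions are ordered by a left-to-right depth-first traversal, which lists $x^-$, then $x^0$, then the positions of all proper descendants of $x$, and then $x^+$. Note that all positions in the interval $[x^0,x^+)$ have priority at most $2i$. We put
\[
  \en(x^-)=x^-,\qquad\en(x^0)=\en(x^+)=x^+.
\]
A \emph{placement} of a graph in a forest is a priority-preserving map $\mu$ from vertices to positions such that
\[
  \mu(v)<\en(\mu(v'))\qquad\text{for every edge }(v,v').
\]
Composing a placement with an embedding of forests gives a placement again.

\begin{lemma}\label{lem:place}
Every even graph $G$ with priorities at most $p$ has a placement in a forest of height $\floor{p/2}$ and weight at most $|G|+1$.
\end{lemma}

\begin{proof}
We use induction on $p$. For the empty graph we take the empty forest, which covers the case $p=0$. Assume that $G$ is nonempty.

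Let $p=2i$. Remove the vertices of priority $p$, and place the remaining graph $G'$ in a forest $F'$ of height $i-1$ with $\wt{F'}\leq|G'|+1$. If no vertex was removed, give each root of $F'$ its own new parent; the weight does not change. If all vertices were removed, place them at $x^0$, where $x$ is the root of a path; the weight is $2\leq|G|+1$. Otherwise take $\tree{F'}$, of weight at most $|G'|+2\leq|G|+1$, and place the removed vertices at $x^0$, where $x$ is the new root. In the last two cases all occupied positions lie in $[x^0,x^+)$, so the edges to and from the removed vertices satisfy the condition.

Let $p=2i+1$. No vertex of priority $p$ lies on a cycle. By sorting the strongly connected components topologically, we can therefore split $G$ into
\[
  G_0,\ o_1,\ G_1,\ \dots,\ o_r,\ G_r,
\]
where $o_1,\dots,o_r$ are the vertices of priority $p$, the parts $G_j$ may be empty, and every edge lies within some $G_j$ or goes from left to right. Place each $G_j$ in a forest $F_j$ of height $i$ by induction, and concatenate these forests. The positions $x^-,x^+$ of roots have priority $p$ and are still free.

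If $G_{j-1}$ is nonempty, put $o_j$ at $x^+$ for the last root $x$ of $F_{j-1}$. If $G_{j-1}$ is empty but $G_j$ is not, put $o_j$ at $x^-$ for the first root $x$ of $F_j$. The other vertices $o_j$ lie between two empty parts, and a maximal run of $q$ empty parts encloses $q-1$ of them. At the place of such a run, insert $\floor{q/2}$ paths. They have weight at most $q$, and their roots provide at least $q-1$ positions of priority $p$, which we fill in order. Positions now increase strictly from each member of the displayed list to later ones, so we have a placement. The weight is at most $\sum_{j=0}^r(|G_j|+1)=|G|+1$.\qed
\end{proof}

\begin{lemma}\label{lem:automaton}
Let $n,h\geq1$, and let $U$ be a tree into which all trees $\tree F$ of height $h$ with $\wt F\leq n+1$ embed. Then even graphs with at most $n$ vertices have a deterministic separating automaton of width at most $2|U|$.
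\end{lemma}

\begin{proof}
The states are the positions of $U$, and the initial state is $\rho^0$, where $\rho$ is the root. Reading $p$ in a state $\alpha$, the automaton moves to the least position $\beta$ of priority $p$ such that $\alpha<\en(\beta)$, if one exists. Each priority has at most $2|U|$ positions, which bounds the width.

For soundness, consider a closed walk in the automaton, and let $\beta$ be its least position. The predecessor $\alpha$ of $\beta$ satisfies $\beta\leq\alpha<\en(\beta)$, so $\beta=x^0$ for some node $x$. If a position $\gamma$ of the walk lies in $[x^0,x^+)$, then $\en(\gamma)\leq x^+$, so its predecessor lies in this interval too. Thus the whole walk does, and its greatest priority is that of $x^0$, which is even. The transitions used infinitely often by a run form a closed walk, so the automaton is sound.

Now let $G$ be an even graph with at most $n$ vertices. By Lemma~\ref{lem:place}, its vertices of priority below $d$ can be placed in a forest $F$ of height $h-1$ with $\wt F\leq n+1$; if $F$ is empty, replace it by a path. Embedding $\tree F$ into $U$ and putting the other vertices at $\rho^0$, we obtain a placement $\mu$ of $G$ in $U$. Let $v_0v_1\dots$ be an infinite path in $G$. We claim that the state after reading $\pi(v_0)\dots\pi(v_j)$ exists and is at most $\mu(v_j)$. For $j=0$ this holds because $\rho^0<\en(\mu(v_0))$. In the induction step, the current state is at most $\mu(v_j)<\en(\mu(v_{j+1}))$, so $\mu(v_{j+1})$ is a candidate for the next state. Hence the word is accepted.\qed
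\end{proof}

It remains to build a suitable tree, which we do by adapting the recursion of~\cite{JL,fijalkow} to weight. We define forests $\Phi(w,i)$ and trees $V(w,i)$ of height $i$. For $w<2$ the forest $\Phi(w,i)$ is empty. For $w\geq2$ the tree $V(w,0)$ is a single node, and
\begin{align*}
  \Phi(w,i)&=\Phi(\floor{\tfrac w2},i)\;V(w,i)\;\Phi(\floor{\tfrac w2},i),\\
  V(w,i+1)&=\big\langle\Phi(\floor{\tfrac{w-1}2},i)\;V(w,i)\;\Phi(\floor{\tfrac{w-2}2},i)\big\rangle.
\end{align*}

\begin{lemma}\label{lem:phi}
Let $w\geq2$ and $k=\floor{\log_2\frac{w+1}3}$. Every forest of height $i$ and weight at most $w$ embeds into $\Phi(w,i)$, and
\[
  |\Phi(w,i)|\leq(k+2)\cdot2^{k+1}\cdot\binom{i+k}k.
\]
If $w=3\cdot2^k-1$ and $k\geq1$, then also $|\Phi(w,i)|\leq\binom ik+(k+1)\cdot2^k\cdot\binom{i+k-1}{k-1}$.
\end{lemma}

\begin{proof}
We show by simultaneous induction that forests of weight at most $w$ embed into $\Phi(w,i)$, and trees of weight at most $w$ into $V(w,i)$. A nonempty forest is split at a median. If the root of a tree has one child, the subtree of this child goes to the middle copy of $V$. If the root is branching, the forest below it has weight at most $w-1=\floor{\frac{w-1}2}+\floor{\frac{w-2}2}+1$, and we split it at a median.

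To count leaves, follow the recursion from $\Phi(w,i)$ to a leaf. Call each passage to a left or right copy of $\Phi$ a \emph{step}, and let the height of the step be the height of that copy. A leaf is determined by the directions and heights of its steps. The heights form a nonincreasing sequence in $\{0,\dots,i\}$, so at most $2^q\binom{i+q}q$ leaves have $q$ steps. Summing up, at most $2^{k+1}\binom{i+k}k$ leaves have at most $k$ steps. Each step at least halves the parameter $w$, whose final value is at least $2$. As $w<2^{k+3}$, there are never more than $k+1$ steps.

Call a step \emph{sharp} if it is made in the equation for $V$. A sharp step at least halves $w+1$, whose final value is at least $3$. Since $w+1<3\cdot2^{k+1}$, a leaf with $k+1$ steps has a step that is not sharp. Such a step has the same height as the preceding step, or height $i$ if it is the first one. The sequence of heights is thus determined by the index of this step and the other $k$ heights. So there are at most $(k+1)2^{k+1}\binom{i+k}k$ leaves with $k+1$ steps, and the first bound follows.

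If $w=3\cdot2^k-1$, then $w<2^{k+2}$ and there are at most $k$ steps. By the same count, at most $(k+1)2^k\binom{i+k-1}{k-1}$ leaves have fewer than $k$ sharp steps. A sharp step to the right takes $w+1$ strictly below its half, so $k$ sharp steps must all go to the left. Their heights are distinct and smaller than $i$, which leaves at most $\binom ik$ possibilities.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:explicit}]
The first claim follows from Lemmata~\ref{lem:automaton} and~\ref{lem:phi}, with $U=\tree{\Phi(n+1,h-1)}$. For the second, let $\kappa=\log_2\frac{n+2}3=\log_2n-\log_23+\Oo(1/n)$. The function $x\mapsto(1+h/x)^x$ is nondecreasing, and $1+h/\kappa=(1+o(1))\cdot d/(2\log_2n)$. Hence
\begin{align*}
  \binom{h-1+k}k&\leq\Big(e\Big(1+\frac h\kappa\Big)\Big)^{\kappa}
  =n^{o(1)}\cdot\Big(\frac{ed}{2\log_2n}\Big)^{\log_2n-\log_23}\\
  &=n^{\log_2e-1+\log_2(d/\log_2n)+o(1)}/d^{\log_23}.
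\end{align*}
We multiply this by $(k+2)2^{k+2}=\Oo(n\log n)$ and use $\log_2e<1.45$.\qed
\end{proof}

\section{On the necessity of universal trees}

Next we show that the constant $1/3$ cannot be lowered.

\begin{theorem}\label{thm:lower}
Let $n\geq4$, $h\geq2$, and $N=\floor{\frac{n+2}3}$. Consider the even graphs with at most $n$ vertices, out-degree at most two, and no cycle shorter than four. Every separating automaton for them has width at least $u(N,h-1)$.

The width remains at least $\frac12u(N,h-1)$ if the graphs are further restricted to at most $a$ vertices of odd priority and at most $b$ vertices of even priority, for any $a,b\geq N-1$ with $a+b=n$.
\end{theorem}

The second part covers $\{a,b\}=\{\floor{n/2},\lceil n/2\rceil\}$. For games in which the two parities are equally frequent, the bound therefore applies to both players.

As in~\cite{grow}, we decompose the automaton into nested components and pump suitable words. The task is to produce these words with only three vertices per leaf.

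Fix $K\geq1$ and a tree $t$ of height $h-1$ with at least two leaves. We define a graph $G_t$. Every leaf of $t$ is a vertex, with a priority chosen from $\{1,2\}$. Every branching node $z$, of height $i$ and with $r$ children, contributes vertices $o_{z,1},\dots,o_{z,r-1}$ of priority $2i+1$ and a vertex $e_z$ of priority $2i+2$. For each node $z$ we define two words over the vertices:
\[
  b_z=\begin{cases}
    z&\text{if $z$ is a leaf,}\\
    c_y&\text{if $y$ is the only child of $z$,}\\
    c_{y_1}\,o_{z,1}\,c_{y_2}\cdots o_{z,r-1}\,c_{y_r}\,e_z&\text{if $z$ has children $y_1,\dots,y_r$, $r\geq2$,}
  \end{cases}
\]
where $c_z=b_z$ if the subtree of $z$ is a path, and $c_z=(b_z)^K$ otherwise. For a path both words consist of one letter. Let $\xi_t=(b_\rho)^\omega$, where $\rho$ is the root of $t$. The edges of $G_t$ are the pairs of consecutive letters of $\xi_t$, so $\xi_t$ is an infinite path in $G_t$.

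\begin{lemma}\label{lem:graph}
The graph $G_t$ is even, has out-degree at most two, and has no cycle shorter than four. Besides the $|t|$ leaves, it has $|t|-1$ vertices of odd priority and at most $|t|-1$ vertices of even priority.
\end{lemma}

\begin{proof}
The counts hold because the numbers $r-1$, over all branching nodes, sum to $|t|-1$. Leaves and vertices $o_{z,j}$ have one successor. A vertex $e_z$ is followed either by the first letter of $b_z$, or by one particular vertex of the nearest branching proper ancestor of $z$.

Given a cycle, take a lowest node $z$ such that all its vertices occur in $b_z$. Leaves have no loops, so $z$ is branching. Among the vertices of $b_z$, every edge that does not leave $e_z$ stays within one word $c_{y_j}$ or goes from left to right. Hence the cycle passes through $e_z$, whose priority is even and the greatest in $b_z$. To return to $e_z$, it has to visit $c_{y_1}$, $o_{z,1}$ and $c_{y_2}$.\qed
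\end{proof}

Below, an automaton reads a word of vertices by reading their priorities.

\begin{lemma}\label{lem:inside}
Let $\Aa$ be a sound automaton with at most $K$ states, and let $P\subseteq\{1,2\}$. Suppose that at most $w$ states are entered by priorities from $P$. Then all trees $t$ such that $\Aa$ accepts $\xi_t$, for some choice of leaf priorities from $P$, embed into a single tree of width at most $w$.
\end{lemma}

\begin{proof}
We may assume that some such $t$ exists and that all states are reachable. By soundness, no cycle of $\Aa$ then has an odd greatest priority. We build a tree of height $h-1$ whose nodes are labelled by sets of states. The root is the set of all states. The children of a node $X$ of height $i\geq1$ are the strongly connected components of $X$ with respect to the transitions inside $X$ of priority at most $2i+1$. We order them so that none of these transitions goes to the left. Those of priority exactly $2i+1$ then go strictly to the right, since otherwise they would lie on a cycle with greatest priority $2i+1$.

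\emph{Mark} the leaves containing a state entered by a priority from $P$. The leaves are disjoint, so at most $w$ are marked. We prove the following claim by induction on $i$.
\begin{quote}
Let $z$ be a node of $t$ and $X$ a node of the above tree, both of height $i$. Suppose that $\Aa$ has a walk reading $b_z$ in which the targets of all transitions lie in $X$. Then the subtree of $z$ embeds into the subtree of $X$, with leaves going to marked leaves.
\end{quote}
For $i=0$, the only target is entered by a priority from $P$. Let $i\geq1$, and let $y_1,\dots,y_r$ be the children of $z$. All letters of $b_z$ other than $e_z$ have priority at most $2i+1$. While they are read, the successive targets move weakly to the right through the children of $X$, and so change the child at most $K-1$ times. Each $c_{y_j}$ is either the single letter $b_{y_j}$ or consists of $K$ copies of $b_{y_j}$. In both cases, some copy of $b_{y_j}$ has all its targets in one child $Y_j$ of $X$. By induction, the subtree of $y_j$ embeds into that of $Y_j$. The letter $o_{z,j}$ forces $Y_{j+1}$ to lie strictly to the right of $Y_j$, and the claim follows.

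Applied to the roots, the claim embeds $t$ into the tree formed by the marked leaves and their ancestors.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:lower}]
Let $K$ be the number of states of the automaton. Take any tree $t$ of height $h-1$ with $2\leq|t|\leq N$, and give priority $2$ to all its leaves. By Lemma~\ref{lem:graph}, the graph $G_t$ has at most $3N-2\leq n$ vertices and belongs to the class, so $\xi_t$ is accepted. A path embeds into any tree. The tree provided by Lemma~\ref{lem:inside} for $P=\{2\}$ is therefore $N$-universal, and at least $u(N,h-1)$ states are entered by $2$.

For the second part, note that $(a-N+1)+(b-N+1)\geq N$. We can thus distribute the priorities $1$ and $2$ among the leaves of $t$ so that $G_t$ obeys both restrictions. Lemma~\ref{lem:inside} for $P=\{1,2\}$ gives at least $u(N,h-1)$ states entered by one of these two priorities.\qed
\end{proof}

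If we count all states, the vertices representing leaves become unnecessary, and two vertices per leaf remain. This gives an exact answer. We use the following result of~\cite[Section 4.1]{grow}: even graphs with at most $n$ vertices and priorities \emph{on edges} have a deterministic separating automaton with $u(n,h)$ states.

\begin{theorem}\label{thm:states}
Let $\eta,h\geq1$. The least number of states of a separating automaton for even graphs with at most $\eta$ vertices of odd priority is $u(\eta+1,h)$. It stays the same if the graphs also have at most $\eta$ vertices of even priority.
\end{theorem}

\begin{proof}
Let $\Aa$ have $K$ states and be separating for the smaller class. Increase all priorities in $\Aa$ by $2$, and add a loop of priority $2$ at every state. The result $\Aa'$ is a sound automaton with $d+2$ priorities. Take a tree $t$ of height $h$ with $2\leq|t|\leq\eta+1$, and give priority $2$ to its leaves. In $G_t$, redirect each edge entering a leaf to the unique successor of that leaf, delete the leaves, and decrease all priorities by $2$. By Lemma~\ref{lem:graph}, this graph belongs to the smaller class. Erasing the leaves from $\xi_t$ gives a path in it, which $\Aa$ accepts. Hence $\Aa'$ accepts $\xi_t$, and Lemma~\ref{lem:inside} gives $K\geq u(\eta+1,h)$.

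For the upper bound, let $G$ belong to the larger class. Add a source vertex of priority $d$ with edges to all old vertices, and take a placement $\mu$ from Lemma~\ref{lem:place}. Let $c(v)\in\{0,\dots,\eta\}$ be the number of occupied positions of odd priority that are at most $\mu(v)$. Define a graph $H$ on $\{0,\dots,\eta\}$ that has, for each edge $(v,v')$, an edge from $c(v)$ to $c(v')$ of priority $\pi(v')$. Thanks to the source, the priorities along any path of $G$ can be read along a path of $H$. By the result quoted above, it suffices to show that $H$ is even.

Suppose that a cycle of $H$ uses an edge of odd priority, coming from $(v,v')$. Then $\mu(v)<\mu(v')$, so $c(v)<c(v')$. To close up, the cycle also uses an edge coming from some $(y,y')$ with $c(y')<c(v')\leq c(y)$. This implies
\[
  \mu(y')<\mu(v')\leq\mu(y)<\en(\mu(y')).
\]
Hence $\mu(y')=x^0$ and $\mu(v')\in[x^0,x^+)$ for some node $x$. So $\pi(y')$ is even and exceeds $\pi(v')$, and the greatest priority on the cycle is not odd.\qed
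\end{proof}

Taking $\eta=\floor{n/2}$, we see that for the number of states the constant $1/2$ of~\cite{JL,PW} is optimal.

\section{Comparing with smallest trees}

We can now combine the previous sections into our main theorem.

\begin{theorem}\label{thm:main}
Let $n\geq4$, $h\geq2$, and $\lambda=\log_2n\cdot\log_2d$. For every integer $j\geq1$ with $3\cdot2^j\leq n+2$,
\[
  \frac1{1+\lambda}\cdot u\Big(\Big\lfloor\frac{n+2}3\Big\rfloor,h\Big)\leq W(n,h)\leq10\cdot(4\lambda)^j\cdot u\Big(\Big\lfloor\frac{n+1}{3-2^{-j}}\Big\rfloor,h\Big).
\]
The upper bound holds already for deterministic automata.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}, Lemma~\ref{lem:level}, and~\eqref{eq:log}.

For the upper bound, let $s=3\cdot2^j-1$ and $M=\floor{(n+1)/s}\geq1$. By Lemma~\ref{lem:phi}, for $i<h$ the forest $\Phi(s-1,i)$ has width at most
\[
  (j+1)\cdot2^j\cdot\binom{i+j-1}{j-1}\leq4^jh^{j-1}.
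\]
Apply Lemma~\ref{lem:gaps} for weight, with these forests as $\Psi_i$. Since $n+1<s(M+1)$, the resulting tree satisfies the assumption of Lemma~\ref{lem:automaton}. We obtain a deterministic automaton of width at most
\[
  2\cdot\big(4\cdot(4h)^j+1\big)\cdot u(M,h)\leq10\cdot(4h)^j\cdot u(M,h).
\]
Finally, $2^jM\leq(n+1)/(3-2^{-j})\leq n$. Applying Theorem~\ref{thm:doubling} $j$ times, together with~\eqref{eq:log}, gives $u(M,h)\leq(\lambda/h)^j\cdot u(2^jM,h)$.\qed
\end{proof}

Let us express the saving as a power of $d$. It necessarily oscillates with $n$. Indeed, for fixed $n\geq4$ and $d\to\infty$, Theorems~\ref{thm:explicit} and~\ref{thm:lower} and the bounds~\eqref{eq:known} give
\[
  W(n,h)=\Theta\big(d^{\floor{\log_2((n+2)/3)}}\big)\qquad\text{and}\qquad u(n,h)=\Theta\big(d^{\floor{\log_2n}}\big).
\]
We therefore average over one period of the oscillation.

\begin{corollary}\label{cor:mean}
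Let $n_0$ be a sufficiently large integer and let $2\leq h\leq n_0$. Put $n=\floor{2^x}$, where $x$ is uniformly distributed in $[\log_2n_0,\log_2n_0+1]$. Then for $r\in\{1,2,3\}$,
\[
  \mathbb E\Big[\log_2\frac{u(\floor{n/r},h)}{W(n,h)}\Big]=\log_2\frac3r\cdot\log_2d\pm\Oo\big((\log\log n_0)^2\big).
\]
\end{corollary}

\begin{proof}
Write $X=\log_2n_0$, $\ell=\log_2X$, and $g(y)=\log_2u(\floor{2^y},h)$. By Theorem~\ref{thm:doubling} and~\eqref{eq:log}, we have $g(y+1)-g(y)=\log_2d\pm\Oo(\ell)$ for $0\leq y\leq X$. Thus for $0\leq c\leq2$,
\begin{equation}\label{eq:mean}
  \mathbb E[g(x)-g(x-c)]=\int_{X-c}^X\big(g(y+1)-g(y)\big)\,\mathrm{d}y=c\cdot\log_2d\pm\Oo(\ell).
\end{equation}
Theorem~\ref{thm:main} with $j=\lceil\ell\rceil$ gives
\[
  g(x-\log_23)-\Oo(\ell)\leq\log_2W(n,h)\leq g(x-c')+\Oo(\ell^2),
\]
where $c'=\log_2\frac{3-2^{-j}}{1+1/n_0}=\log_23-\Oo(1/X)$. Since $\log_2d\leq X+1$, it follows from~\eqref{eq:mean} that
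\[
  \mathbb E[g(x)-\log_2W(n,h)]=\log_23\cdot\log_2d\pm\Oo(\ell^2).
\]
As $\log_2u(\floor{n/r},h)=g(x-\log_2r)$, it remains to subtract~\eqref{eq:mean} with $c=\log_2r$.\qed
\end{proof}

For $\log d=\omega((\log\log n_0)^2)$, the case $r=2$ says that the best automata improve on the best $n/2$-universal trees by a factor of $d^{\log_23-1+o(1)}$ in geometric mean, and by no more.

\begin{remark}
The case $r=1$ compares priorities in vertices with priorities on edges, because for the latter the optimal width lies between $u(n,h-1)$ and $u(n,h)$. For the lower bound, read $\xi_t$ as a sequence of edges in a graph whose vertices are the leaves of $t$. A leaf stands for a loop of priority $2$. The edges $o_{z,1},\dots,o_{z,r-1},e_z$ form a cycle through the leftmost leaves below the children of $z$. This graph is even and has $|t|$ vertices, so Lemma~\ref{lem:inside} applies. By Lemma~\ref{lem:level}, the two bounds are within a factor of $1+\lambda$.
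\end{remark}

\begin{remark}
For some parameters the explicit bounds nearly meet. Let $n=3\cdot2^k-2$ with $k\geq1$. Theorem~\ref{thm:lower} with~\eqref{eq:known}, and Lemma~\ref{lem:automaton} with the last part of Lemma~\ref{lem:phi}, give
\[
  \binom{h-2+k}k\leq W(n,h)\leq2\Big(1+\frac{k(k+1)2^k}{h-1}\Big)\binom{h-2+k}k.
\]
For these $n$ and $d=\Theta(n)$, this determines $W(n,h)$ up to a factor of $\Oo(\log^2n)$.
\end{remark}

\begin{remark}
Our lower bounds, like that of~\cite{grow}, concern automata that reject every word won by Odd. They also assume that the automaton reads only priorities, and that it is chosen knowing only $d$ and the numbers of vertices of odd and even priority. They say nothing about reductions that use further information about the game. We also do not claim that the constant $1.45$ is optimal; by Theorem~\ref{thm:main}, better universal trees would give correspondingly better automata.
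\end{remark}

\end{document}
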